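# Optimal Sample Sizes for Safety Bounds from Simulated Maxima of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe active learning with Gaussian processes (GPs) accepts a trajectory only if its probability of violating a constraint is below a small level $\alpha$. The adaptive schemes of Tebbe et al. (2024) make this decision from simulated maxima of a centered GP and its maximal variance. We determine how many maxima any scheme with this input needs. Let $L=\log(1/\alpha)$. For GPs of rank at most $n\ge2$ and small $\alpha$, separating violation probability $\alpha/2$ from $\alpha$ with constant confidence takes
$$\exp\Big(\Theta\big(\sqrt{nL\log(1+L/n)}\big)\Big)$$
maxima in the worst case. The cost is thus subpolynomial in $1/\alpha$ exactly when $n=o(L)$. For schemes valid at every rank, we also find the optimal cost of each individual safe GP as the error probability tends to zero. This result is exact if maxima are censored at the safety threshold, as in the existing schemes, and holds within a factor five otherwise. The existing schemes can miss this optimum by a factor of order $1/\alpha$.

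## 1 INTRODUCTION

When a physical system is explored along trajectories, each candidate has to be checked before it is run. With a GP model, the check asks whether a posterior sample path crosses a threshold with probability less than $\alpha$ (Zimmer et al., 2018). Counting crossings takes about $1/\alpha$ simulations, which is costly under strict safety requirements.

Tebbe et al. (2024) reduce this cost by extrapolation. They simulate the maximum of a centered GP, estimate its median, and pass from the median to the tail with the Borell-TIS inequality. Their hybrid scheme falls back on counting when this bound is inconclusive.

However, the median is only one feature of the simulated maxima. Their distribution is strongly constrained by Gaussianity, so a better statistic might reach much further into the tail. This paper determines how far one can get. Its contributions are the following:

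- We find the *worst-case number of maxima* at every rank $n\ge2$, up to constants in the exponent (Theorem 1). The upper bound is a new polynomial estimator. The lower bound comes from two convex bodies whose Gaussian gauges have almost the same law but different tails.
- We show that the cost becomes polynomial in $1/\alpha$ at $L^{1+o(1)}$ *discretization points* (Theorem 2). The hard examples occur as squared exponential posteriors on linear ramps, in sufficiently high input dimension (Proposition 4).
- We give the *optimal asymptotic cost of each safe GP* for schemes valid at every rank (Theorem 3). Applying the Borell-TIS inequality at all quantiles is exactly optimal for censored maxima, and optimal within a factor five otherwise.

Our lower bounds concern schemes that see only the maxima, the maximal variance, and a bound on the rank or the number of points. They do not restrict methods that use the covariance in other ways.

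## 2 PRELIMINARIES

### 2.1 Gaussian processes and their maxima

Let $Z_1,\dots,Z_m$ be the posterior of the safety indicator along a discretized trajectory, with means $\mu_j>0$. Following Tebbe et al. (2024), put $X_j=(\mu_j-Z_j)/\mu_j$ and
$$S=\max_j X_j,\qquad \sigma^2=\max_j\operatorname{Var}X_j,\qquad P^*=P(S\ge1).$$
Then $P^*$ is the probability that the trajectory is unsafe.

An *instance* is any centered Gaussian vector $X$ with positive variances. It has *rank* at most $n$ if $X_j=\langle v_j,\xi\rangle$ with $\xi\sim\mathcal N(0,I_n)$, as for a GP with $n$ features. In that case $S=h(\xi)$ for a sublinear function $h$. We write $\xi=R\theta$, where $R^2\sim\chi^2_n$ is independent of the uniform direction $\theta$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. If $\operatorname{median}(S)\le1$, the Borell-TIS inequality gives
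$$P^*\le P^\dagger:=\bar\Phi\big((1-\operatorname{median}(S))/\sigma\big).$$
We write TV for total variation distance, KL for relative entropy, and kl for its Bernoulli version. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.2 Safety evaluation from maxima

A *scheme* receives $\alpha$, $\sigma$ and independent copies $S_1,S_2,\dots$ of $S$. At a possibly randomized stopping time $M$, it returns SAFE or UNSAFE. It is *censored* if it uses only the values $\min(S_i,1)$. It is *$\epsilon$-valid* if it returns SAFE with probability at most $\epsilon$ on every instance with $P^*\ge\alpha$.

This is the template of Algorithm 1 of Tebbe et al. (2024). Their Monte-Carlo scheme (AMC), Borell scheme (AB) and hybrid scheme (ABM) are all censored when $\alpha<1/2$.

For worst-case statements we fix the confidence. Consider schemes that, on instances of rank at most $n$, return SAFE with probability at least $2/3$ if $P^*\le\alpha/2$ and at most $1/3$ if $P^*\ge\alpha$. Let $N(n,\alpha)$ be the infimum over these schemes of the worst-case $\mathbb EM$ among such instances with $P^*\le\alpha/2$. Define $N_{\rm pts}(m,\alpha)$ in the same way for instances with at most $m$ coordinates.

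## 3 RELATED WORK

The closest work is Tebbe et al. (2024), who prove error guarantees for their schemes but no lower bounds on the sample size. We know of no earlier matching bounds for this problem. Importance sampling can avoid the factor $1/\alpha$ by changing the simulated law (Adler et al., 2012; Owen et al., 2019). It uses the covariance and lies outside our model.

Ehrhard's (1983) inequality implies that $u\mapsto\Phi^{-1}(P(S\le u))$ is concave. Bobkov (2008) showed that this property characterizes suprema of GPs with arbitrary means. We need an approximate version for centered GPs with prescribed maximal variance, which we derive from the same representation by affine functions.

Polynomial estimators and moment-matching lower bounds are established tools in functional estimation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). The square root in our rate is akin to that in the approximation of monomials (Newman and Rivlin, 1976). The new difficulty is that the matched distributions must come from convex bodies in $\mathbb R^n$.

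Relative entropy lower bounds for sequential tests, and mixture tests attaining them, are developed in general by Agrawal et al. (2025). Sequential tests of stochastic dominance appear in Howard and Ramdas (2022) and Arnold et al. (2026), and projections onto order constraints are classical (Robertson et al., 1988). What Theorem 3 adds is that the least favorable law for the dominance constraint is itself a limit of Gaussian maxima.

## 4 OPTIMAL SAMPLE SIZES FOR GAUSSIAN MAXIMA

The proofs for this section are in the supplement.

### 4.1 Polynomial extrapolation (PE)

Let $a=1/\sigma$ and $S_+=\max(S,0)$. Then $(aS_+)^2=R^2V$, where $V\in[0,1]$ is independent of $R$. Hence
$$P^*=\mathbb E\,q(V),\qquad q(v)=P(R^2v\ge a^2).$$
Although $V$ is not observed, its moments can be estimated without bias. We approximate $q$ by a polynomial $Q(v)=\sum_{j\le k}c_jv^j$ and average
$$\widehat P=\sum_{j\le k}c_j\,\frac{(aS_+)^{2j}}{n(n+2)\cdots(n+2j-2)}\tag{1}$$
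over the simulated maxima. The scheme PE returns UNSAFE at once if $\bar\Phi(a)>\alpha$. Otherwise it returns SAFE exactly when the average is below $3\alpha/4$. PE at low rank and counting at high rank attain the following rate.

**Theorem 1.** *There are universal constants $c,C,\alpha_0>0$ such that, for all $n\ge2$ and $\alpha\le\alpha_0$,*
$$c\sqrt{nL\log(1+L/n)}\;\le\;\log N(n,\alpha)\;\le\;C\sqrt{nL\log(1+L/n)}.$$
*If $\alpha\to0$ and $n/L\to\infty$, then $N(n,\alpha)=\alpha^{-1+o(1)}$.*

At any fixed rank $n\ge2$, the cost is $\exp(\Theta(\sqrt{L\log L}))$. This grows more slowly than every power of $1/\alpha$ and faster than every power of $L$. Once $n\gg L$, no statistic of the maxima improves the exponent of plain counting.

### 4.2 Size of the discretization

The instances behind Theorem 1 use fine discretizations. Polynomial cost already arises with few points.

**Theorem 2.** *Fix $\kappa>0$, put $m=\lceil L^\kappa\rceil$, and let $\alpha\to0$. If $\kappa<1$, then $N_{\rm pts}(m,\alpha)\le\alpha^{-o(1)}$. If $\kappa>1$, then*
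$$N_{\rm pts}(m,\alpha)\ge\alpha^{-(1-1/\kappa)+o(1)}.$$

### 4.3 All-quantile Borell scheme (AQB)

We now drop the rank bound and ask for the cost of one given instance. Let $\alpha<1/2$ and $z=\Phi^{-1}(1-\alpha)$, and standardize the maximum as
$$Y=z+(S-1)/\sigma.$$
If $P^*\ge\alpha$, the isoperimetric form of the Borell-TIS inequality gives
$$P(Y\le y)\le\Phi(y)\qquad\text{for all }y\le z.\tag{2}$$
AB tests (2) at $y=0$, and AMC tests it at $y=z$. We test it everywhere.

Enumerate as $\ell_1,\ell_2,\dots$ the positive, nonincreasing, right-continuous step functions that have rational values, finitely many jumps, all located in $\{z\}\cup(\mathbb Q\cap(-\infty,z))$, and $\int\ell_j\,d\Phi\le1$. The scheme AQB returns SAFE at the first $M$ with
$$\sum_{j\ge1}2^{-j}\prod_{i\le M}\ell_j(Y_i)\ge1/\epsilon.\tag{3}$$
The rule of AMC for returning UNSAFE can be run alongside it.

Consider an instance with $p:=P^*<\alpha$, and let $F$ and $f$ be the distribution function and density of $Y$. Let $v$ maximize $F/\Phi$ on $(-\infty,z]$, with maximal value $\lambda$. Define
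$$I=F(v)\log\lambda+\int_v^z f\log\frac f\varphi\,dy+p\log\frac p\alpha.\tag{4}$$
A maximizer exists unless $Y$ is normal with variance one. In that case set $v=-\infty$ and omit the first term.

**Theorem 3.** *Fix $\alpha<1/2$ and an instance with $p=P^*<\alpha$.*

*(a) AQB is censored and $\epsilon$-valid. On this instance,*
$$\lim_{\epsilon\to0}\frac{\mathbb EM}{\log(1/\epsilon)}=\frac1I.$$

*(b) Every censored $\epsilon$-valid scheme that returns SAFE on this instance with probability at least $1-\epsilon$ satisfies*
$$\mathbb EM\ge\frac{(1-\epsilon)\log(1/\epsilon)-\log2}{I}.$$

*(c) Without censoring, (b) holds with $I$ replaced by*
$$I'=I+p\log^2\frac{\alpha(1-p)}{p(1-\alpha)}.$$
*Here $I'\le5I$, and $I'/I\to1$ uniformly as $p/\alpha\to0$.*

For censored schemes valid at every rank, no property of Gaussian maxima beyond (2) can therefore improve the leading constant.

## 5 EXAMPLES

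### 5.1 Five independent points

Let $\alpha\le0.01$ and $\sigma=1/(z+1)$. Let $X_1,\dots,X_5$ be independent $\mathcal N(0,\sigma^2)$ variables. Then $F(y)=\Phi(y+1)^5$ and $P^*\le5e^{-z-1/2}\alpha\le\alpha/2$.

Since $F(0)<1/2$, we have $P^\dagger>\alpha$. By Theorem 5 of Tebbe et al. (2024), the Borell branch of ABM returns SAFE with probability at most $\epsilon/2$. The width of its confidence interval prevents the Monte-Carlo branch from returning SAFE before $2(1-\alpha)\alpha^{-1}\log(1/\epsilon)$ samples.

On the other hand, $1-F(3/2)<0.031$ and $\bar\Phi(3/2)>0.066$. Inequality (11) in the supplement gives $I\ge{\rm kl}(0.031,0.066)>0.012$. As $\epsilon\to0$, AQB thus needs at most $84\log(1/\epsilon)$ samples on average, for every such $\alpha$. ABM loses a factor of order $1/\alpha$.

### 5.2 Hidden variables

The next example conceals three dangerous variables under safer ones. Choose $a$ with $\bar\Phi(a)=\alpha/3$, and put $H=\varphi(a)/\bar\Phi(a)$. Let $W$ be the supremum of a bounded centered GP with variances at most one, and put $w=\mathbb EW+2$. Let $g_0,\dots,g_3$ be standard normal, independent of each other and of $W$. Define $\tau\in(0,1)$ by $\tau a/((1-\tau)w)=2/H$, and set
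$$B_j=(1-\tau)g_j+\tau aW/w,$$
$$aS^0=\max(g_0,B_1,B_2,B_3),\qquad aS^1=\max(aS^0,g_1,g_2,g_3).$$
Both $S^0$ and $S^1$ are suprema of centered GPs.

Log-concavity gives $\bar\Phi(a+x)\le\bar\Phi(a)e^{-Hx}$ for all real $x$. Gaussian concentration gives $\mathbb Ee^{2(W-\mathbb EW)}\le e^2$. Therefore
$$P(B_j\ge a)=\mathbb E\,\bar\Phi\big(a+2(w-W)/H\big)\le e^{-2}\,\bar\Phi(a).$$
In particular, each Gaussian variable entering $B_j$ has variance below one, so both processes have $\sigma=1/a$. For $\alpha<1/2$,
$$P_0^*\le(1+3e^{-2})\alpha/3<\alpha/2,\qquad P_1^*\ge1-(1-\alpha/3)^4>\alpha.$$
The two suprema differ only if some $g_j$ exceeds $B_j$. Hence
$${\rm TV}(S^0,S^1)\le3P(g_1>aW/w).\tag{5}$$

### 5.3 Squared exponential posteriors on linear ramps

Such covariances occur in the standard model of safe active learning.

**Proposition 4.** *Let $\Sigma$ be a positive definite $m\times m$ matrix. Take the zero-mean GP prior on $\mathbb R^{m+1}$ with kernel $e^{-|x-x'|^2/2}$ and any fixed noise variance. There are a finite dataset and $m$ equidistant points on a segment at which the posterior mean is positive and $X$ has covariance $\Sigma$.*

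*Consequently, the lower bounds in Theorems 2 and 3 persist if the guarantees are required only on posteriors of this form, in all input dimensions.*

## 6 CONCLUSION

The reach of extrapolation from simulated maxima is governed by the ratio of the rank to $\log(1/\alpha)$. When this ratio is small, polynomial extrapolation is far cheaper than counting. When it is large, counting has the optimal worst-case exponent. Individual trajectories may still be much easier, and formula (4) quantifies by how much.

We have not determined the constants in the exponent of Theorem 1, or whether the exponent $1-1/\kappa$ in Theorem 2 is sharp. PE and AQB establish attainable sample sizes and have not been tuned for practical use.

# Supplementary Materials

## A Discrete and continuous index sets

Ehrhard's inequality states that $A\mapsto\Phi^{-1}(P(\xi\in A))$ is concave under Minkowski combinations of convex sets. For a distribution function $G$, write $\psi_G=\Phi^{-1}\circ G$. If $G$ is the law of a convex function of $\xi$, then $\psi_G$ is concave on $\{0<G<1\}$.

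**Lemma 5.** *Let $G_j,G$ be continuous distribution functions with $\psi_{G_j},\psi_G$ concave. If $G_j\to G$ pointwise, then $G_j\to G$ in total variation.*

*Proof.* Derivatives of converging concave functions converge almost everywhere. So the densities converge almost everywhere on $\{0<G<1\}$, which carries all the mass of $G$. Apply Scheffé's lemma. ∎

Every sublinear $h$ on $\mathbb R^n$ is the support function of a compact set. Exhaust a dense subset of this set by finite sets of nonzero vectors, each containing a longest vector. If $h(\xi)$ has no atom, Lemma 5 yields instances of rank at most $n$, with the same $\sigma$, whose maxima converge to $h(\xi)$ in total variation. We may therefore use such functions $h$ in the next lemma.

**Lemma 6.** *Suppose two instances in the class considered have the same $\sigma$ and satisfy $P_0^*<\alpha/2$, $P_1^*>\alpha$ and ${\rm TV}(S^0,S^1)\le\delta$. Then the worst-case sample size is at least $1/(3\delta)$.*

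*Proof.* Couple the samples in independent pairs, each differing with probability at most $\delta$. The probability of a difference before the run on $S^0$ stops is at most $\delta\sum_iP_0(M\ge i)=\delta\,\mathbb E_0M$. Thus $2/3\le1/3+\delta\,\mathbb E_0M$. ∎

## B Proofs

### B.1 Proof of Theorem 1

Let $K_0$ be a large universal constant, determined by the low-rank argument.

#### High rank

Suppose $n>L/K_0$. Then the claimed rate is of order $L$, and counting gives $N\le C/\alpha$.

In Section 5.2 take $W=|\zeta|$ with $\zeta\sim\mathcal N(0,I_d)$ and $d=n-4$. Then $w\le\sqrt d+2$, and (5) gives
$${\rm TV}(S^0,S^1)\le3\,\mathbb Ee^{-a^2|\zeta|^2/(2w^2)}=3(1+a^2/w^2)^{-d/2}.$$
Since $a^2\sim2L$, this is at most $e^{-cL}$ for small $\alpha$. It is at most $e^{-(1-o(1))L}$ if $n/L\to\infty$. Lemma 6 proves both high-rank claims.

#### Notation for low rank

From now on $2\le n\le L/K_0$ and $\Lambda=n\log(L/n)$. We must show $\log N\asymp\sqrt{L\Lambda}$.

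We have $\log L\le\Lambda$, and both $n/\Lambda$ and $\Lambda/L$ tend to zero uniformly as $K_0\to\infty$. All inequalities below are claimed for sufficiently large $K_0$. The other constants below do not depend on $K_0$.

For $x\ge L$, Chernoff's bound reads $P(R^2\ge x)\le(ex/n)^{n/2}e^{-x/2}$. The right side is at most $\alpha e^\Lambda$ at $x=2L$, and its logarithmic derivative lies in $[-1/2,-1/4]$. Hence
$$P(R^2\ge2L-s+s')\le\alpha\,e^{\Lambda+s/2-s'/4}\qquad(0\le s\le L,\ s'\ge0).\tag{6}$$
By Mills' ratio, $\bar\Phi(a)\le\alpha$ implies $a^2\ge2L-2\Lambda$, and $\bar\Phi(a)=\alpha/3$ implies $a^2\le2L$.

#### Upper bound at low rank

If $\bar\Phi(1/\sigma)>\alpha$, then $P^*>\alpha$ and PE is correct. So assume that $a=1/\sigma$ satisfies $a^2\ge2L-2\Lambda$.

*Step 1: approximation of $q$.* The function
$$\tilde q(w)=\frac{(w/2)^{n/2}}{\Gamma(n/2)}\int_{a^2}^\infty x^{n/2-1}e^{-wx/2}\,dx$$
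is holomorphic for $\operatorname{Re}w>0$. It satisfies $q(v)=\tilde q(1/v)$ and
$$|\tilde q(w)|\le(|w|/\operatorname{Re}w)^{n/2}\,P(R^2\ge a^2\operatorname{Re}w).$$
Consider the smooth periodic function $u(\vartheta)=q(\cos^2\vartheta)$. Away from the zeros of the cosine, it equals $\tilde q(1+\tan^2\vartheta)$.

Put $\delta=\sqrt{\Lambda/L}$, and fix a real $\vartheta_0$ with $t=\tan\vartheta_0$ finite. On the complex disc $|\vartheta-\vartheta_0|\le\delta/\sqrt{1+t^2}$, the addition formula gives $|\tan\vartheta-t|\le2\delta\sqrt{1+t^2}$. Thus $w=1+\tan^2\vartheta$ satisfies $|w|\le2\operatorname{Re}w$ and
$$\operatorname{Re}w\ge1+t^2/2-3|\tan\vartheta-t|^2\ge1-12\delta^2+t^2/4.$$
It follows that $a^2\operatorname{Re}w\ge2L-26\Lambda+Lt^2/4$. By (6), $|u|\le\alpha e^{15\Lambda-Lt^2/16}$ on the disc.

For $r=\lceil16\Lambda\rceil\le L/8$, Cauchy's estimate gives
$$|u^{(r)}(\vartheta_0)|\le r!\,\delta^{-r}(1+t^2)^{r/2}\alpha e^{15\Lambda-Lt^2/16}\le(r/\delta)^r\alpha e^{15\Lambda}.$$
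By continuity, the last bound holds at every real $\vartheta_0$.

Favard's theorem states that a $2\pi$-periodic $C^r$ function $u$ is uniformly within $\frac\pi2k^{-r}\|u^{(r)}\|_\infty$ of a trigonometric polynomial of degree below $k$ (DeVore and Lorentz, 1993, Chapter 7). Take $k=\lceil er/\delta\rceil\le C\sqrt{L\Lambda}$. The error is then at most $\frac\pi2\alpha e^{-\Lambda}\le\alpha/8$.

Averaging over $\vartheta\mapsto-\vartheta$ and $\vartheta\mapsto\vartheta+\pi$ turns the approximant into a polynomial in $\cos^2\vartheta$. We obtain $Q$ of degree at most $k$ with $|Q-q|\le\alpha/8$ and $|Q|\le2\alpha e^{15\Lambda}$ on $[0,1]$.

*Step 2: variance.* Bernstein's growth inequality bounds $|Q|$ on the complex unit circle by $C^k\max_{[0,1]}|Q|$. As $\Lambda\le k$, this gives $\sum_j|c_j|\le\alpha e^{Ck}$. Moreover, for $n\ge2$,
$$\frac{\mathbb ER^{4j}}{(\mathbb ER^{2j})^2}=\prod_{i=0}^{j-1}\frac{n+2j+2i}{n+2i}\le\binom{2j}j\le4^j.$$
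So (1) has mean $\mathbb EQ(V)$, which is within $\alpha/8$ of $P^*$, and standard deviation at most $\alpha e^{Ck}$. By Chebyshev's inequality, an average of $e^{O(k)}$ copies deviates from its mean by less than $\alpha/8$ with probability at least $2/3$. This proves the upper bound.

#### Lower bound at low rank

We cut four caps from a slightly deformed ball to get an unsafe instance, and one cap to get a safe instance. We then adjust the deformation of the safe body so that it imitates the missing caps.

*Step 1: the two bodies.* Define $a,\rho,\eta$ by
$$\bar\Phi(a)=\alpha/3,\qquad\rho^2=2L+8\Lambda,\qquad1+\eta=\rho^2/a^2.$$
Then $0<\eta\le6\Lambda/L\le1/32$, and $P(R\ge\rho)<\alpha/6$ by (6).

Fix a nonnegative $C^2$ function $D_1$ on $[-1,1]$, supported in $[1/4,3/4]$, with $D_1(t)=(4t-1)^{40}$ on $[1/4,1/2]$. For a nonnegative $D$ with $\|D-D_1\|_{C^2}\le1$, put
$$h_D(x)=\rho^{-1}|x|\sqrt{1-\gamma D(x_1/|x|)}.$$
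The Hessian of $|x|^2D(x_1/|x|)$ has operator norm at most $C\|D\|_{C^2}$ in every dimension. We can thus fix a universal $\gamma>0$ such that, for all these $D$, the function $h_D^2$ is convex and $\gamma D\le1/32$. Then $h_D$ is nonnegative and homogeneous with convex sublevel sets, so it is sublinear.

Step 3 constructs such a function $D_0$, equal to $D_1$ outside $[1/4,1/2]$. Set
$$S^0=\max\big(h_{D_0}(\xi),\,\xi_1/a\big),\qquad S^1=\max\big(h_{D_1}(\xi),\,|\xi_1|/a,\,|\xi_2|/a\big).$$
Since $h_D(x)\le|x|/\rho$, both have $\sigma=1/a$. Furthermore,
$$P_0^*<\alpha/3+\alpha/6=\alpha/2,\qquad P_1^*\ge1-(1-2\alpha/3)^2>\alpha.$$

Write $(\rho S^i)^2=R^2V_i(\theta)$ and $A_i=(1-V_i)/\gamma$. On the band $1/4\le\theta_1\le3/4$, the linear terms are inactive because $(1+\eta)\frac{15}{16}<\frac{31}{32}$. So $A_i=D_i(\theta_1)$ there.

Off the band, $A_0$ and $A_1$ lie in $[-\eta/\gamma,0]$ and do not depend on $D_0$. Let $\nu$ be the law of $A_1$ minus the law of $A_0$, both restricted to directions off the band. It has total mass zero, and its variation norm satisfies
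$$\|\nu\|\le4P\Big(\eta\xi_1^2>\sum_{i\ge2}\xi_i^2\Big)\le4(1+1/\eta)^{-(n-1)/2}\le4e^{-\Lambda/5}.\tag{7}$$
The last step uses $\eta\le(n/L)^{4/5}$ and $(n-1)/2\ge n/4$.

*Step 2: moving $\nu$ into $[0,1]$.* Let $k=\lfloor c_1\sqrt{L\Lambda}\rfloor$, with a universal $c_1>0$ so small that $8k\sqrt{\eta/\gamma}\le\Lambda/20$. Then $n\le k\le L$. With the Chebyshev polynomial $T_k$, define the Jackson-type polynomial
$$\Omega(x)=(1-x)^2\Big(\frac{1-T_k(1-2x)}{2k^2x}\Big)^3$$
of degree below $3k$. The fraction equals $\sin^2(ks)/(k\sin s)^2$ at $x=\sin^2s$, and $\sinh^2(ks)/(k\sinh s)^2$ at $x=-\sinh^2s$. Hence $\Omega\ge1$ for $x\le0$.

Markov's inequality states that $\|Q'\|_\infty\le2d^2\|Q\|_\infty$ on $[0,1]$ for polynomials $Q$ of degree $d$. Applying it to the fraction, we get on $[0,1]$
$$|\Omega(x)|+k^{-2}|\Omega'(x)|\le C(1+k^2x)^{-2}.$$

With the Legendre polynomials $\mathcal P_j$, let
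$$\mathcal K(x,y)=\sum_{j=0}^{4k}(2j+1)\mathcal P_j(1-2x)\mathcal P_j(1-2y),\qquad\phi(x)=\Omega(x)\int\frac{\mathcal K(x,y)}{\Omega(y)}\,d\nu(y).$$
The kernel $\mathcal K$ reproduces polynomials of degree at most $4k$ in $L^2[0,1]$. Applied to $Q\Omega$, this gives
$$\int_0^1Q\phi\,dx=\int Q\,d\nu\qquad\text{whenever }\deg Q\le k.\tag{8}$$

We have $|\mathcal P_j|\le1$ on $[-1,1]$. On the support of $\nu$, we have $|\mathcal P_j(1-2y)|\le e^{2j\sqrt{|y|}}\le e^{\Lambda/20}$ for $j\le4k$. Together with (7) and Markov's inequality, this yields
$$|\phi(x)|+k^{-2}|\phi'(x)|\le Ce^{-3\Lambda/20}\,k^2(1+k^2x)^{-2}\qquad(0\le x\le1).$$

Put $\chi(b)=40b^{39}\phi(b^{40})$. Then $\chi(0)=\chi(1)=\chi'(1)=0$, and $\int_0^1\chi=0$ by (8). With $x=b^{40}$ and $k\le e^\Lambda$,
$$|\chi'(b)|\le C\big(x^{19/20}|\phi(x)|+x^{39/20}|\phi'(x)|\big)\le Ce^{-3\Lambda/20}k^{1/10}\le Ce^{-\Lambda/20}.\tag{9}$$

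*Step 3: preserving convexity.* The density of $\theta_1$ is $(1-t^2)^{(n-3)/2}$ times a constant of order $\sqrt n$. Let $\beta$ be the density of $4\theta_1-1$. On $[0,1]$, each of $\beta$, $1/\beta$, $|\beta'|$ and $|\beta''|$ is at most $C^n$.

For any fixed $C$, the quantity $C^ne^{-\Lambda/20}$ tends to zero uniformly as $K_0\to\infty$. By (9), $\beta+\chi\ge\beta/2$. Hence
$$\int_0^{U(b)}(\beta+\chi)=\int_0^b\beta$$
defines a smooth increasing bijection $U$ of $[0,1]$, with $|U(b)-b|\le C^n\|\chi\|_\infty$. Its derivatives are
$$U'=\frac{\beta}{(\beta+\chi)\circ U},\qquad U''=\frac{\beta'-\big((\beta'+\chi')\circ U\big)U'^2}{(\beta+\chi)\circ U}.$$
These formulas give $\|U-{\rm id}\|_{C^2}\le C^ne^{-\Lambda/20}$, as well as $U'(1)=1$ and $U''(1)=0$.

Define $D_0(t)=U(4t-1)^{40}$ on $[1/4,1/2]$, and $D_0=D_1$ elsewhere. Then $D_0$ is nonnegative and $C^2$, with $\|D_0-D_1\|_{C^2}\le1$, as Step 1 requires.

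By construction, $U$ transports the density $\beta$ on $[0,1]$ to $\beta+\chi$. For $\deg Q\le k$, the band therefore contributes
$$\int_0^1Q(b^{40})\chi(b)\,db=\int_0^1Q\phi\,dx$$
to $\mathbb E[Q(A_0)-Q(A_1)]$. Its complement contributes $-\int Q\,d\nu$. By (8), $V_0$ and $V_1$ have the same first $k$ moments.

*Step 4: total variation.* Let $r_v(x)=v^{-n/2}e^{-x(1/v-1)/2}$ be the density of $vR^2$ relative to the law of $R^2$. For $v,v'\in[1/2,3/2]$,
$$\mathbb E\,r_v(R^2)r_{v'}(R^2)=\big(1-(1-v)(1-v')\big)^{-n/2}=\sum_{j\ge0}b_j(1-v)^j(1-v')^j,$$
where $b_j\ge0$ and $\sum_jb_j2^{-j}=2^{n/2}$. Since $|1-V_i|\le1/2$, the Cauchy–Schwarz inequality gives
$$4\,{\rm TV}(S^0,S^1)^2\le\sum_{j>k}b_j\big(\mathbb E(1-V_0)^j-\mathbb E(1-V_1)^j\big)^2\le4\cdot2^{n/2-k}.$$
As $k\ge n$, the distance is at most $2^{-k/4}$. Lemma 6 gives $N\ge2^{k/4}/3$. ∎

### B.2 Proof of Theorem 2

For $\kappa<1$, use $N_{\rm pts}(m,\alpha)\le N(m,\alpha)$ and Theorem 1.

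For $\kappa>1$, let $W$ in Section 5.2 be the maximum of $d=\lfloor(m-4)/3\rfloor$ independent standard normal variables. Both instances then have at most $m$ coordinates, and $w\le\sqrt{2\log d}+2$. Fix $x>0$ with $x^2<1-1/\kappa$. We have
$$P(g_1>aW/w)\le\bar\Phi(xa)+P(W<xw)\le e^{-x^2a^2/2}+e^{-d\bar\Phi(xw)}.$$
Here $d\bar\Phi(xw)\ge L^{\kappa(1-x^2)-o(1)}$, which is much larger than $L$. By (5) and Lemma 6, $N_{\rm pts}\ge\alpha^{-x^2+o(1)}$. Let $x^2\uparrow1-1/\kappa$. ∎

### B.3 Proof of Theorem 3

Put $y_0=z-1/\sigma$, so that $Y-y_0=S/\sigma$. Since $\bar\Phi(1/\sigma)\le p<\alpha$, we have $y_0<0$. Derivatives are right derivatives unless marked otherwise.

Call a continuous distribution function $G$ *admissible* if, on $\{G>0\}$, the function $\psi_G$ is concave and
$$\psi_G'\ge1,\qquad\psi_G(y)\le y-y_0,\qquad\psi_G(y)\le(y-y_0)\psi_G'(y).\tag{10}$$
For $y\ge y_0$, the third condition follows from the first two.

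*Step 1: every instance with this $\sigma$ has an admissible law.* Let $\psi$ belong to the law of $Y$. Concavity is Ehrhard's inequality. Write $S/\sigma=h(\xi)$ with $h$ sublinear and 1-Lipschitz. By Gaussian isoperimetry, enlarging a set by distance $s$ raises $\Phi^{-1}$ of its measure by at least $s$. This gives $\psi'\ge1$, and hence (2). The second condition holds because $S$ dominates a coordinate of variance $\sigma^2$.

For the third condition, let $u=y-y_0<0$, and let $x_0$ be the point of $\{h\le-1\}$ nearest to the origin. The set $\{h\le u\}$ lies in a half-space at distance $|u||x_0|$ from the origin, so $\psi(y)\le u|x_0|$. Sublinearity gives $\{h\le u+s\}+sx_0\subset\{h\le u\}$ for $s>0$. By the Neyman–Pearson lemma, a translation changes $\Phi^{-1}$ of a Gaussian measure by at most its length. Thus $\psi'(y)\le|x_0|$, and $\psi(y)\le u\psi'(y)$ follows.

*Step 2: every admissible law is a limit of instances.* The inverse of $\psi_G$ is convex, so it is the supremum of countably many tangents. Hence $G$ is the law of $y_0+\sup_j(s_jg+b_j)$ with $g$ standard normal. By (10), we have $s_j>0$, $\sup_js_j=1$ and $b_j\ge0$.

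With further independent standard normal variables $\zeta_i$, consider the centered Gaussian vector
$$\sigma\big(s_jg+b_j\zeta_i/\sqrt{2\log d}\big),\qquad j\le J,\ i\le d.$$
Let $d\to\infty$ and then $J\to\infty$. Its standardized maximum converges in law to $G$, and its maximal variance tends to $\sigma^2$. A rescaling by a factor tending to one makes that variance exact. By Lemma 5, the convergence holds in total variation.

Suppose now that $G(z)=1-\alpha$. A small shift to the right preserves admissibility and makes $G(z)<1-\alpha$. So the approximating instances can be chosen with $P^*>\alpha$. Passing to the limit at each finite horizon shows that *every $\epsilon$-valid scheme returns SAFE with probability at most $\epsilon$ on samples from $G$.*

*Step 3: the optimal likelihood ratio.* Return to the given instance, and write $\psi=\psi_F$. Unless $\psi'\equiv1$ on $\mathbb R$, concavity gives $F/\Phi\to0$ at $-\infty$, so $v$ exists. Also $\lambda\ge F(z)/\Phi(z)>1$. Define
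$$\ell(y)=\begin{cases}\lambda,&y<v,\\ f(y)/\varphi(y),&v\le y<z,\\ p/\alpha,&y\ge z.\end{cases}$$
Then $\int\ell\,d\Phi=1$ and $\mathbb E\log\ell(Y)=I$.

We claim that $\ell$ is nonincreasing. This is clear if $v=z$. It is also clear if $v=-\infty$, where $Y$ is normal with negative mean. Otherwise, maximality gives $f(v)/\varphi(v)\le\lambda$, and $p/\alpha$ is an average of $f/\varphi$ over $[z,\infty)$. So it suffices to show that $f/\varphi=\psi'e^{-(\psi^2-y^2)/2}$ is nonincreasing on $[v,\infty)$. As $\psi'$ is nonincreasing, this follows once $\psi\psi'\ge y$ there.

On $[v,\infty)$ we have $\psi(y)>y$, which settles the points where $\psi\ge0$. Where $\psi<0$, the function $|\psi|\psi'-|y|$ is nonincreasing, because $\psi'$ is nonincreasing and at least one. It remains to check $y=v$ when $v<\psi(v)<0$. There, $f(v)/F(v)\le\varphi(v)/\Phi(v)$ gives
$$|\psi(v)|\,\psi'(v)\le\frac{|\psi(v)|\,\Phi(\psi(v))}{\varphi(\psi(v))}\cdot\frac{\varphi(v)}{\Phi(v)}\le|v|,$$
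since $s\bar\Phi(s)/\varphi(s)$ increases for $s>0$. This proves the claim.

*Step 4: the least favorable law.* For $0<c<1$, let $J_c(x)=\Phi^{-1}(c\Phi(x))\le x$. Ehrhard's inequality for quadrants shows that $J_c$ is concave. Also $0<J_c'\le1$, because $\varphi/\Phi$ decreases.

Set $G=F/\lambda$ on $(-\infty,v]$ and $G=\Phi$ on $[v,z]$. To the left of $v$, the function $\psi_G=J_{1/\lambda}\circ\psi$ is concave. It is at most $y$, with equality at $v$, so its left slope at $v$ is at least one. Thus $\psi_G$ is concave up to $z$, has slope at least one, and is at most $\psi$.

For $y<\min(y_0,v)$ we have $\psi(y)<0$, and so
$$\psi_G\le\psi\le J_{1/\lambda}'(\psi)\,\psi\le J'_{1/\lambda}(\psi)\,(y-y_0)\psi'=(y-y_0)\psi_G'.$$
On $[v,z)$, the third condition in (10) reads $y\le y-y_0$, which also holds.

On $[z,\infty)$, put
$$\tilde\psi=-J_{p/\alpha}^{-1}(-\psi)=\Phi^{-1}\big(1-\tfrac\alpha p(1-F)\big).$$
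This function is concave, has slope at least one, and satisfies $\tilde\psi\le\psi$ and $\tilde\psi(z)=z$. Extend $G$ by setting $\psi_G'=\min(\tilde\psi',\psi_G'(z-))$ on $[z,\infty)$. Then $G$ is admissible and $G(z)=1-\alpha$.

After censoring at $z$, the likelihood ratio of $F$ to $G$ is $\ell$. So $I$ is the relative entropy of the censored laws. Since $G\le\Phi$ up to $z$, data processing gives
$$I\ge{\rm kl}\big(1-F(y),\bar\Phi(y)\big)\qquad\text{whenever }y\le z\text{ and }F(y)>\Phi(y).\tag{11}$$
In particular, $I\ge{\rm kl}(p,\alpha)>0$.

*Step 5: parts (a) and (b).* Suppose $\mathbb EM<\infty$. Wald's identity and data processing show that $\mathbb EM$ times the relative entropy per observation is at least ${\rm kl}(P_F(\text{SAFE}),P_G(\text{SAFE}))$; see Kaufmann et al. (2016, Lemma 1). By Step 2, this is at least $(1-\epsilon)\log(1/\epsilon)-\log2$. This proves (b).

If $P^*\ge\alpha$, then (2) gives $\mathbb E\ell_j(Y)\le1$ for every $j$. The sum in (3) is then a nonnegative supermartingale starting at one, so AQB is $\epsilon$-valid by Ville's inequality. On the given instance, Wald's identity yields
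$$\mathbb EM\le\frac{\log(2^j/\epsilon)+\log\max\ell_j}{\mathbb E\log\ell_j(Y)}$$
whenever the denominator is positive. By Step 3, some sequence of the $\ell_j$ increases to $\ell$ almost everywhere, and along it the denominator tends to $I$. Together with (b), this proves (a).

*Step 6: part (c).* Without censoring, the relative entropy per observation is ${\rm KL}(F,G)=I+p\Delta$, where $\Delta$ is the relative entropy of the two laws conditioned on $[z,\infty)$. Put $t=\log\frac{\alpha(1-p)}{p(1-\alpha)}$. We show that $\Delta\le t^2$.

Monotonicity of $\ell$ gives $\ell(z-)\le(1-p)/(1-\alpha)$. Therefore
$$\frac{\psi_G'(z-)}{\tilde\psi'(z)}=\frac{p\,f(z-)}{\alpha\,\ell(z-)\,f(z)}\ge e^{-t}.$$
So $\Psi=\psi_G\circ\tilde\psi^{-1}$ satisfies $\Psi(z)=z$ and $e^{-t}\le\Psi'\le1$.

Under $F$ conditioned on $[z,\infty)$, the variable $\zeta=\tilde\psi(Y)$ is standard normal conditioned on $[z,\infty)$. Integration by parts gives $\mathbb E[\zeta(\zeta-\Psi(\zeta))]=\mathbb E[1-\Psi'(\zeta)]$. Hence
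$$\begin{aligned}\Delta&=\mathbb E\Big[-\log\Psi'(\zeta)+\tfrac12\big(\Psi(\zeta)^2-\zeta^2\big)\Big]\\&=\mathbb E\big[\Psi'(\zeta)-1-\log\Psi'(\zeta)\big]+\tfrac12\mathbb E(\zeta-\Psi(\zeta))^2.\end{aligned}$$
The first term is at most $t^2/2$. So is the second, because $0\le\zeta-\Psi(\zeta)\le t(\zeta-z)$ and $\mathbb E(\zeta-z)^2\le1$. Thus ${\rm KL}(F,G)\le I'$, and the argument of Step 5 applies.

As a function of $\log(s/(1-s))$, the divergence ${\rm kl}(p,s)$ has second derivative $s(1-s)\ge p/2$ for $p\le s\le\alpha$. Hence $I\ge{\rm kl}(p,\alpha)\ge pt^2/4$, which gives $I'\le5I$.

Finally, $t\le\log(2\alpha/p)$ and ${\rm kl}(p,\alpha)\ge\alpha-p-p\log(\alpha/p)$. So $pt^2/I\to0$ uniformly as $p/\alpha\to0$. ∎

### B.4 Proof of Proposition 4

Let $x_i=(is,0)\in\mathbb R\times\mathbb R^m$ for $i\le m$, with kernel matrix $K$. Choose $s>0$ so small that the matrix $(\Sigma_{ij}/K_{ij})$ is positive definite.

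Take $r$ measurements, with noise variance $\sigma_N^2$, at each of the points $(is,y_i)$. Let $B$ be the Gram matrix of $y_1,\dots,y_m\in\mathbb R^m$. Let $O_i$ be $e^{B_{ii}/2}$ times the average measurement at the $i$-th point. Its covariance with the GP value at $x_j$ is $K_{ij}$, and
$$\operatorname{Cov}(O_i,O_j)=e^{B_{ij}}\big(K_{ij}+\mathbf 1_{i=j}\sigma_N^2/r\big)=:K_{ij}+D_{ij}.$$
The posterior at $x_1,\dots,x_m$ therefore has covariance $(K^{-1}+D^{-1})^{-1}$ and mean $K(K+D)^{-1}O$.

This covariance equals $\delta^2\Sigma$ if $D=(\delta^{-2}\Sigma^{-1}-K^{-1})^{-1}=\delta^2\Sigma+O(\delta^4)$. That choice of $D$ requires
$$B_{ij}=\log(1+D_{ij}/K_{ij})-\mathbf 1_{i=j}\log(1+\sigma_N^2/r).$$
For small $\delta$ and then large $r$, this matrix is positive definite, so it is a Gram matrix. Choose the measured values so that the posterior mean equals $\delta$ at every $x_i$. Then $X$ has covariance $\Sigma$.

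For the last assertion, replace any singular covariance $\Sigma$ in the lower-bound proofs by $(1-t)\Sigma+t\sigma^2I_m$ and let $t\downarrow0$. This keeps $\sigma$ fixed. By Lemma 5, the laws of the maxima converge in total variation, so the strict inequalities for $P^*$ persist. ∎
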